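\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\operatorname{ind}}

\title{Total collapse of singular Cucker--Smale formations\\ that turn with their heading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the singular Cucker--Smale model with decentralized formation control of Choi, Kalise, Peszek and Peters can keep a planar pattern that turns with the heading of the flock. We show that the weight $r^{-\alpha}$, which rules out collisions in finite time, can then bring all agents to one point in infinite time. Let $\beta>0$ be the decay exponent of the control weight. On a circular route with $\alpha>1$ and $\beta\le1$, and on any closed route with $\alpha>3/2$ and $\beta\le1/2$, total collapse is asymptotically stable for every planar pattern, every number of agents and all positive gains. Nearby flocks shrink at the exact rate $t^{-1/\alpha}$, and the basin contains any given bounded set of collision-free data once the alignment gain is large. The thresholds $1$ and $3/2$ are sharp already for two agents. If moreover $\alpha<2$, large flocks need no large gain: for fixed gains, a fixed route and a pattern sampled from a fixed piecewise smooth curve, sufficiently many agents starting exactly in formation collapse.
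\end{abstract}

\noindent\textbf{Key words.} Cucker--Smale model, singular alignment, formation control, time-dependent reference, collapse.

\smallskip
\noindent\textbf{AMS subject classifications.} 34C29, 34D05, 34H05, 93A14.

\section{Introduction}
In the flocking model of Cucker and Smale \cite{CS}, agents adjust their velocities to those of the others with a weight $\psi$ that depends on distance. If $\psi(r)=r^{-\alpha}$ with $\alpha\ge1$, alignment alone prevents collisions in finite time \cite{CCMP}. Choi, Kalise, Peszek and Peters \cite{CKPP} combined this mechanism with a feedback that acts along a chain of agents and steers each difference $x_i-x_{i+1}$ towards a given vector $z_i$. They proved collision avoidance, gave conditions for flocking, and showed that under these conditions the pattern forms if the agents stay apart as $t\to\infty$.

The first example in \cite{CKPP} is a bird-like formation whose vectors $z_i$ are defined relative to the direction of travel. That flock flies along a straight line. A flock that patrols a region has to turn, and then its pattern turns as well. Can the model hold a formation on patrol? One expects a tracking error, and one may hope that the singular weight still keeps the agents apart. We find that turning creates an attractor at which \emph{all} mutual distances vanish, and that the singularity is its cause. With a bounded weight this attractor does not exist.

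We recall the closest results. The design of \cite{CKPP} has been carried over to nearest-neighbour strings on the line \cite{CKP} and to stochastic systems on networks \cite{COT}, in both cases for a fixed pattern. Collision avoidance on directed graphs is studied in \cite{JKLS}. Time-dependent references are named in \cite{CKPP} as a future direction, and we know of no result on them for this model. Turning formations are treated in \cite{GVF} by a different design, in which the reference waits for the agents. Concentration of an aligning flock is known when an attractive potential asks for it \cite{ST,CCKT}. In particular, Carrillo, Choi, Koo and Tse \cite{CCKT} obtain the sharp rate $t^{-1/\alpha}$ for the one-dimensional Euler-alignment system with a uniformly convex potential and $\alpha<1$. In those works the energy decreases and the concentrated state minimizes it. In our problem the reference supplies energy, and the controller pulls the collapsed flock apart with a force of constant nonzero magnitude.

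We prove three results for horizontal patterns and routes in $\R^d$, $d\ge2$. Here $\beta>0$ is the exponent of the control weight.
\begin{itemize}
\item On a circle with $\alpha>1$, $\beta\le1$, and on any closed route with $\alpha>3/2$, $\beta\le1/2$, total collapse is asymptotically stable, however wide the route. It takes place at the exact rate $t^{-1/\alpha}$. For a large alignment gain it attracts any given bounded set of data (Theorem \ref{thm:closed}).
\item On a circle with $1<\alpha<2$, and on any bounded route with $3/2\le\alpha<2$, fix the gains and a piecewise smooth curve from which the pattern is sampled. Then every sufficiently large flock that starts in formation collapses (Theorem \ref{thm:large} and Corollary \ref{cor:shape}).
\item For two agents, stability fails on wide circles if $\alpha=1$. It fails on a figure-eight route if $1<\alpha<3/2$, and also at $\alpha=3/2$ when the alignment gain is small (Theorem \ref{thm:sharp}).
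\end{itemize}

The proofs use averaging, in the spirit of \cite{SVM,SL}. The difficulty is that the alignment matrix is unbounded even after the flock is rescaled to unit size, since subgroups can be arbitrarily tight. We work with its inverse, which we control through a classical fact about electrical networks \cite{DS}: no wire carries more than the total current. We combine this with a virial identity for $\sum r_{ij}^{2-\alpha}$, a functional used for $\alpha\ge2$ in \cite{CCMP}, and with a cancellation that is exact on circles. For large flocks we add an interpolation inequality along the chain whose constant does not depend on the number of agents.

Section \ref{sec:problem} sets up the system and Section \ref{sec:prelim} collects the basic estimates. Closed routes are treated in Section \ref{sec:closed}, large flocks in Section \ref{sec:large}, and the critical exponents in Section \ref{sec:sharp}.

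\section{Problem description}\label{sec:problem}
Let $d\ge2$ and write $\R^d=\CC\times\R^{d-2}$. Vectors in the first factor are called \emph{horizontal}, and we multiply them by complex numbers. A \emph{route} is a $C^2$ curve $\gamma:[0,\infty)\to\CC$ with $|\dot\gamma|=1$. It is \emph{closed} if it is periodic. Given $n\ge2$, gains $K,M>0$ and horizontal vectors $z_1,\dots,z_{n-1}$, we consider
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x_i&=v_i,\qquad
\dot v_i=\frac Kn\sum_{j\ne i}\frac{v_j-v_i}{r_{ij}^\alpha}+Mu_i+\ddot\gamma,\qquad r_{ij}=|x_i-x_j|,\\
u_i&=f(x_{i-1}-x_i-\dot\gamma z_{i-1})-f(x_i-x_{i+1}-\dot\gamma z_i).
\end{aligned}
\end{equation}
The first term of $u_1$ and the second term of $u_n$ are omitted, $\alpha\ge1$, and
\[
f(y)=\phi(|y|^2)y=\nabla V(y),\qquad \phi(s)=(1+s)^{-\beta},\qquad V(y)=\frac12\int_0^{|y|^2}\phi(s)\,ds,\qquad\beta>0.
\]
The first and second derivatives of $f$ are bounded. Initial positions are always assumed to be distinct.

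For $\gamma(t)=t$ this is the system of \cite{CKPP}. In general, the common acceleration $\ddot\gamma$ steers the flock. If the mean velocity is $\dot\gamma(0)$ initially, then it is $\dot\gamma(t)$ at all times, so the requested spacings $\dot\gamma z_i$ are fixed relative to the heading.

From now on we subtract the mean position and the mean velocity. Then $x$ and $v$ belong to $H=\{p\in(\R^d)^n:\sum p_i=0\}$, with its Euclidean product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. We write $p_{ij}=p_i-p_j$ and $\|p\|_1=\sum|p_i|$. The system becomes
\begin{equation}\label{eq:main}
\dot x=v,\qquad \dot v=-L(x)v+F(x,t),\qquad (x,v)(0)=(x^0,v^0),
\end{equation}
where $F=Mu$ and
\[
(Lp)_i=\sum_{j\ne i}g_{ij}p_{ij},\qquad g_{ij}=\frac Kn r_{ij}^{-\alpha}.
\]
A solution \emph{collapses} if $(x(t),v(t))\to(0,0)$ as $t\to\infty$. We set
\[
\Delta=\max_{i,j}r_{ij},\qquad y_i=x_i-x_{i+1},\qquad S=\sum_{i=1}^{n-1}|y_i|^2,\qquad D=\la v,Lv\ra=\sum_{i<j}g_{ij}|v_{ij}|^2 .
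\]
With $z_0=z_n=0$, the force splits into its value at $x=0$ and a remainder:
\begin{equation}\label{eq:split}
F(x,t)=\dot\gamma(t)a+N(x,t),\qquad a_i=M\big(f(z_i)-f(z_{i-1})\big),\qquad \|N\|\le C(M,\beta)\sqrt S.
\end{equation}
The vector $a\in H$ is horizontal, and $a\ne0$ unless $z=0$.

Only $\dot\gamma$ enters \eqref{eq:main}, so we may translate the route. Circles are always centred at $0$. We put $\chi=0$ if $\gamma$ is a circle and $\chi=1$ otherwise.

\section{Preliminaries: Network and virial estimates}\label{sec:prelim}
Collision avoidance in finite time survives the turning. We include the argument, which is that of \cite{CCMP,CKPP}.

\begin{lemma}
The system \eqref{eq:main} has a unique global solution, and $r_{ij}(t)>0$ for all $i\neq j$ and $t\ge0$.
\end{lemma}
\begin{proof}
Since $L\ge0$ and $\|F\|\le C(1+\|x\|)$, the solution is bounded on bounded time intervals. If its maximal time $t_*$ is finite, then $x$ has a limit at $t_*$, and this limit contains a collision. Let $A$ be the set of all agents that converge to one collision point, and put $X^2=\sum_{i,j\in A}r_{ij}^2$ and $Y^2=\sum_{i,j\in A}|v_{ij}|^2$. Apart from their mutual alignment, all forces on these agents are bounded. Hence $|\dot X|\le Y$ and $\dot Y\le-cX^{-\alpha}Y+C$ almost everywhere. It follows that $\int_0^{t_*}X^{-\alpha}|\dot X|\,dt<\infty$. This contradicts $X\to0$, because $\alpha\ge1$.
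\end{proof}

Let $G=G(x)$ be the inverse of $L(x)$ on $H$. The following bounds do not involve the minimal distance.

\begin{lemma}\label{lem:network}
We have $L\ge K\Delta^{-\alpha}$ on $H$, and for $p\in H$,
\begin{equation}\label{eq:current}
g_{ij}|(Gp)_{ij}|\le\|p\|_1 .
\end{equation}
Along a solution, for $p,p'\in H$,
\begin{equation}\label{eq:Gdot}
|\la p',\dot Gp\ra|\le\alpha\sum_{i<j}g_{ij}\frac{|v_{ij}|}{r_{ij}}|(Gp')_{ij}||(Gp)_{ij}|,
\qquad
\|\dot G\|\le C(n,\alpha)\frac{\Delta^{\alpha-1}}K\|v\|.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $\sum_{i<j}|p_{ij}|^2=n\|p\|^2$. Let $b=Gp$ and suppose $b_{ij}\ne0$. Put $e=b_{ij}/|b_{ij}|$ and $A=\{k:\la b_k,e\ra\ge\la b_i,e\ra\}$. Summing the equations $(Lb)_k=p_k$ over $A$ gives
\[
\sum_{k\in A,\ l\notin A}g_{kl}\la b_{kl},e\ra=\sum_{k\in A}\la p_k,e\ra\le\|p\|_1 .
\]
All terms on the left are positive, and one of them is $g_{ij}|b_{ij}|$. This proves \eqref{eq:current}. The first bound in \eqref{eq:Gdot} follows from $\dot G=-G\dot LG$ and $|\dot g_{ij}|\le\alpha g_{ij}|v_{ij}|/r_{ij}$. By \eqref{eq:current}, its right side is at most $\alpha\|p\|_1\|p'\|_1\sum|v_{ij}|/(g_{ij}r_{ij})$, which gives the second.
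\end{proof}

Next we define
\[
W=\frac K{n(2-\alpha)}\sum_{i<j}r_{ij}^{2-\alpha},\qquad q=\la a,Ga\ra,\qquad \nu(t)=\frac{|\gamma(t)|^2-|\gamma(0)|^2}2,
\]
with $W=\frac Kn\sum_{i<j}\log r_{ij}$ if $\alpha=2$. On a circle, $\nu\equiv0$.

\begin{lemma}\label{lem:virial}
The function $P=W+\la x,v-\gamma a\ra$ satisfies
\begin{equation}\label{eq:virial}
\dot P=\|v\|^2+\la x,N\ra-\la v,\gamma a\ra .
\end{equation}
Moreover,
\begin{equation}\label{eq:cancel}
\la G(\dot\gamma a),\gamma a\ra=\dot\nu\,q .
\end{equation}
\end{lemma}
\begin{proof}
We have $\nabla W=Lx$, so $\dot W$ cancels the alignment term in $\frac d{dt}\la x,v\ra$. With \eqref{eq:split} this gives \eqref{eq:virial}. The operator $G$ acts on the agent index as a real symmetric matrix, so it is Hermitian on horizontal vectors. Hence the left side of \eqref{eq:cancel} equals $\operatorname{Re}(\dot\gamma\bar\gamma)\,q$.
\end{proof}

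For $\alpha\ge2$ the functional $W$ does not control the diameter, and we shall cut off the short distances. For $\delta>0$ let $L_\delta$ be defined like $L$, with the weights $\frac Kn\max(r_{ij},\delta)^{-\alpha}$, and set $\eta=G(L-L_\delta)x$.

\begin{lemma}\label{lem:cut}
With $C=C(n,\alpha)$, along a solution,
\[
\|\eta\|\le C\delta,\qquad
\la x-\eta,L(x-\eta)\ra\le K\delta^{-\alpha}\|x\|^2,\qquad
\|\dot\eta\|\le C\sum_{i<j}\min\Big(1,\frac\delta{r_{ij}}\Big)|v_{ij}|\quad\text{a.e.}
\]
\end{lemma}
\begin{proof}
The map $J(y)=(1-|y|^\alpha/\delta^\alpha)_+\,y$ vanishes for $|y|\ge\delta$, satisfies $|J(y)|\le|y|$, and is $(1+\alpha)$-Lipschitz. For $p\in H$,
\begin{equation}\label{eq:eta}
\la\eta,p\ra=\sum_{i<j}g_{ij}\la J(x_{ij}),(Gp)_{ij}\ra ,
\end{equation}
so \eqref{eq:current} gives the first bound. Let $\xi=x-\eta=GL_\delta x$. Since $0\le L_\delta\le L$,
\[
\la\xi,L\xi\ra=\la\xi,L_\delta x\ra\le\la\xi,L\xi\ra^{1/2}\la x,L_\delta x\ra^{1/2},
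\]
and $L_\delta\le K\delta^{-\alpha}$ gives the second bound.

We have $\|L_\delta x\|_1\le CK\delta^{1-\alpha}$, so $|\xi_{ij}|\le C\delta^{1-\alpha}r_{ij}^\alpha$ by \eqref{eq:current}. Together with the first bound, this yields $|\eta_{ij}|\le C\min(r_{ij},\delta)$. Now differentiate \eqref{eq:eta}. By \eqref{eq:current}, the derivatives of $g_{ij}$ and $J(x_{ij})$ contribute at most $C\|p\|\sum_{r_{ij}\le\delta}|v_{ij}|$. The remaining term is $\la(L-L_\delta)x,\dot Gp\ra$. By \eqref{eq:Gdot} and \eqref{eq:current} it is at most $C\|p\|\sum|v_{ij}||\eta_{ij}|/r_{ij}$ in absolute value. The third bound follows.
\end{proof}

\section{Closed routes: Stability of total collapse}\label{sec:closed}

\begin{theorem}\label{thm:closed}
Let $\gamma$ be a closed route of period $T$, and assume one of the following:
\begin{itemize}
\item[\rm(H1)] $\gamma$ is a circle, $\alpha>1$ and $\beta\le1$;
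\item[\rm(H2)] $\alpha>3/2$ and $\beta\le1/2$.
\end{itemize}
Fix $n\ge2$, $M>0$, horizontal vectors $z_1,\dots,z_{n-1}$, and $B_0>0$.
\begin{itemize}
\item[\rm(i)] For every $K>0$ there is $\epsilon>0$ such that all solutions with $\|x^0\|\le\epsilon$ and $\|v^0\|\le B_0$ collapse.
\item[\rm(ii)] There is $K_0$ such that, for $K\ge K_0$, all solutions with $\|x^0\|,\|v^0\|\le B_0$ collapse.
\end{itemize}
In both cases there is a constant $C$, independent of the solution, such that for all $t\ge0$
\begin{equation}\label{eq:rate}
\frac1C\le\|x(t)\|\Big(\|x^0\|^{-\alpha}+\frac tK\Big)^{1/\alpha}\le C,
\qquad
\|v(t)\|\le\|v^0\|\mathbf 1_{\{t\le T\}}+\frac CK\|x(t)\|^\alpha .
\end{equation}
\end{theorem}

\begin{remark}
For $z\ne0$, both the singularity and the turning are needed. With a bounded weight no solution collapses, since collapse would give $v(kT+t)-v(kT)\to(\gamma(t)-\gamma(0))a$ as $k\to\infty$, and this is not identically zero. In straight flight the energy $\frac12\|v\|^2+M\sum V(y_i-z_i)$ is nonincreasing \cite{CKPP}, and its gradient in $x$ at $x=0$ is $-a\ne0$. So there are data arbitrarily close to the collapsed state that have less energy than it, and these cannot collapse.
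\end{remark}

\begin{remark}
Let $\dot\gamma=e^{\ii\omega t}$, and let $x^*\in H$ be the pattern, $x^*_i-x^*_{i+1}=z_i$, with distinct points. For $\omega=0$ it is a linearly stable equilibrium, because the damping and stiffness matrices are positive definite on $H$. In the rotating frame the system is autonomous and depends smoothly on $\omega$. For small $\omega\ne0$ a stable rotating formation near $x^*$ therefore coexists with the collapse, and some restriction on the data in (i) is necessary.

Feedforward does not remove the collapse. The open-loop input that makes $\dot\gamma x^*$ an exact solution is $\dot\gamma(-\omega^2x^*+\ii\omega L(x^*)x^*)$. Adding it only changes the vector $a$ in \eqref{eq:split}, and the proof of (i) works for every horizontal $a\in H$.
\end{remark}

We first study the mean force. Since $\int_0^T\dot\gamma\,dt=0$,
\[
\frac1T\int_0^TN(x,t)\,dt=-\nabla U(x),\qquad U(x)=M\sum_{i=1}^{n-1}\big(V_i(y_i)-V_i(0)\big),\qquad V_i(y)=\frac1T\int_0^TV(y-\dot\gamma z_i)\,dt .
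\]

\begin{lemma}\label{lem:mean}
Assume {\rm(H1)} or {\rm(H2)}. Then $U(x)\to\infty$ as $\|x\|\to\infty$ in $H$. On bounded subsets of $H$ we have $\|\nabla U\|\le C\|x\|$ and $\la x,\nabla U\ra\asymp U\asymp\|x\|^2$.
\end{lemma}
\begin{proof}
The growth follows from $\beta\le1$. The upper bounds follow from $U(0)=0$ and $\nabla U(0)=0$. Since $S\asymp\|x\|^2$ on $H$, it remains to show that $\la y,\nabla V_i(y)\ra\ge c|y|^2$ on bounded sets.

With $s=|y|^2$, the eigenvalues of $\nabla^2V$ are $\phi(s)$ and $(1+s)^{-\beta-1}(1+(1-2\beta)s)$. They are positive for $\beta\le1/2$, and $\nabla V_i(0)=0$. This settles (H2).

Under (H1) write $y=(y',y'')\in\CC\times\R^{d-2}$. The Laplacian of $V$ in $y'$ is
\[
2(1+s)^{-\beta-1}(1+s-\beta|y'|^2)\ge2(1+s)^{-\beta-1}.
\]
The function $V_i$ depends on $y'$ only through $r=|y'|$. Hence $\partial_r(r\partial_rV_i)\ge cr$ on bounded sets, and $r\partial_rV_i\ge cr^2/2$. Finally, $\la y'',\nabla_{y''}V_i\ra\ge c|y''|^2$ because $\phi>0$.
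\end{proof}

Fix $B\ge1$. In the rest of this section, constants (also those in $O$ and $\asymp$) may depend on $B,n,M,\alpha,\beta,z,\gamma$. They do not depend on $K$ unless we say so. The next lemma shows that inertia is negligible in a tight flock. It holds for every closed route and all $\alpha\ge1$, $\beta>0$.

\begin{lemma}\label{lem:slave}
There is $\sigma_0>0$ with the following property. Suppose that $R:=\|x(t_0)\|\le B$, $\|v(t_0)\|\le B$ and $m:=R^\alpha/K\le\sigma_0R$. Then on $[t_0,t_0+2T]$,
\[
\|x(t)-x(t_0)\|\le Cm\le R/4,\qquad \|v(t)\|\le\|v(t_0)\|+Cm,
\]
and on $[t_0+T,t_0+2T]$,
\begin{equation}\label{eq:slave}
\|v\|\le Cm\le1,\qquad\|G\|\le Cm,\qquad\|\dot G\|\le Cm^2/R,\qquad\|v-GF\|\le Cm^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $s=t-t_0\in[0,2T]$. As long as $\|x(t)-x(t_0)\|\le R/2$, we have $\|F\|\le C$ and $L\ge\lambda:=3^{-\alpha}/m$. Hence $\|v\|\le\|v(t_0)\|e^{-\lambda s}+Cm$, and the displacement is at most $Cm$. For small $\sigma_0$ this is at most $R/4$, so these bounds hold on the whole interval.

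For $s\ge T/2$ we get $\|v\|\le Cm$. Then $\|\dot G\|\le Cm^2/R$ by \eqref{eq:Gdot}, and $\|\frac d{dt}(GF)\|\le Cm$. The difference $e=v-GF$ solves $\dot e=-Le-\frac d{dt}(GF)$. Therefore $\|e\|\le Cme^{-\lambda(s-T/2)}+Cm^2$, which is $O(m^2)$ for $s\ge T$.
\end{proof}

For $k\ge1$ we call $[kT,(k+1)T]$ the $k$th \emph{lap}. It is \emph{regular} if the hypotheses of Lemma \ref{lem:slave} hold at $t_0=(k-1)T$. We write $x^k=x(kT)$, $R_k=\|x^k\|$ and $P_k=P(kT)$.

\begin{proof}[Proof of Theorem \ref{thm:closed}]
\textbf{Increments over one lap.}
Consider a regular lap, and now put $R=R_k$ and $m=R_k^\alpha/K$. Since $R_k\asymp R_{k-1}$, the bounds \eqref{eq:slave} hold on the lap with these values, $\|x-x^k\|\le Cm$, and $m\le CR$. We integrate $v=G(\dot\gamma a)+GN+O(m^2)$ and freeze $G$ and $x$ at time $kT$. Since the route is closed,
\begin{equation}\label{eq:lapx}
x^{k+1}-x^k=-T\,G(x^k)\nabla U(x^k)+O(m^2/R).
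\end{equation}
By \eqref{eq:cancel}, $\la v,\gamma a\ra=\dot\nu q+O(mR)$. As $\nu$ vanishes at both ends of the lap, $\int\dot\nu q\,dt=-\int\nu\dot q\,dt=O(\chi m^2/R)$. Thus \eqref{eq:virial} gives
\begin{equation}\label{eq:lapP}
P_{k+1}-P_k=-T\la x^k,\nabla U(x^k)\ra+O(mR+\chi m^2/R).
\end{equation}
Set
\[
\varepsilon=\frac{R^\kappa}K,\qquad
\kappa=\begin{cases}\alpha-1-\chi/2,&\alpha<2,\\ \alpha-2,&\alpha\ge2.\end{cases}
\]
Then $m/R\le C\varepsilon$, and $\kappa>0$ unless $\alpha=2$. We shall define a size $\rho_k$ of the flock such that
\begin{equation}\label{eq:contract}
\rho_k\asymp R_k,\qquad\rho_{k+1}\asymp R_{k+1},\qquad \log\rho_k-\log\rho_{k+1}\asymp m .
\end{equation}

\noindent$\diamond$ \emph{The case $\alpha<2$, with $\varepsilon$ small.}
Here $W\asymp KR^{2-\alpha}=R^2/m$ and $|P-W|\le CR$. So $W/2\le P\le2W$ on the lap. The error in \eqref{eq:lapP} is $O((\varepsilon+\varepsilon^2)R^2)$, and Lemma \ref{lem:mean} gives $P_k-P_{k+1}\asymp R^2\asymp mP_k$. Hence \eqref{eq:contract} holds with $\rho_k=(P_k/K)^{1/(2-\alpha)}$.

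\smallskip
\noindent$\diamond$ \emph{The case $\alpha\ge2$, with $\varepsilon$ small.}
The error in \eqref{eq:lapx} is $O(\varepsilon mR)$, so Taylor's formula gives
\[
U(x^{k+1})-U(x^k)=-T\la\nabla U,G\nabla U\ra(x^k)+O(\varepsilon mR^2).
\]
Clearly $\la\nabla U,G\nabla U\ra\le CmR^2$. For the reverse bound, apply Lemma \ref{lem:cut} at $x^k$ with $\delta=c'R$. If $c'$ is small, then $\xi=x^k-\eta$ satisfies $\la\nabla U,\xi\ra\ge cR^2$ and $\la\xi,L\xi\ra\le CR^2/m$. Consequently
\[
\la\nabla U,G\nabla U\ra\ge\frac{\la\nabla U,\xi\ra^2}{\la\xi,L\xi\ra}\ge cmR^2 .
\]
Hence \eqref{eq:contract} holds with $\rho_k=U(x^k)^{1/2}$.

\smallskip
\noindent$\diamond$ \emph{The case $\alpha=2$, with $K$ fixed and $R$ small.}
Here constants may depend on $K$, and $m\asymp R^2$. Let $w(s)=s^2/2$ for $s\le1$ and $w(s)=\frac12+\log s$ for $s\ge1$. The function $W_\delta=\frac Kn\sum_{i<j}w(r_{ij}/\delta)$ has gradient $L_\delta x$. Therefore
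\[
\frac d{dt}(W-W_\delta)=\la\eta,Lv\ra=\la\eta,N\ra+\Big\la\eta,\frac d{dt}\big((\gamma-\gamma(0))a-v\big)\Big\ra .
\]
By \eqref{eq:current} and \eqref{eq:slave}, $|v_{ij}|\le C(r_{ij}^2+R^4)$. So Lemma \ref{lem:cut} gives $\|\dot\eta\|\le C(\delta R+R^4)$. Integrating by parts, we find that $W-W_\delta$ changes by $O(\delta R+R^4)$ over the lap. By \eqref{eq:slave} and \eqref{eq:lapx}, $P-W$ changes by $O(R^3)$. Hence \eqref{eq:lapP} yields, uniformly in $\delta>0$,
\begin{equation}\label{eq:lapW}
W_\delta(x^{k+1})-W_\delta(x^k)=-T\la x^k,\nabla U(x^k)\ra+O(\delta R+R^3).
\end{equation}
For $\Lambda\ge n^2$ define $\rho(x)$ by $\sum_{i<j}w(r_{ij}/\rho)=\Lambda$, and put $\rho_k=\rho(x^k)$. Then $e^{-\Lambda}\Delta\le\rho\le e^{1/2-\Lambda/n^2}\Delta$. Fix $\Lambda$ so large that, for small $R$, we have $\rho_k\le\Delta(x^{k+1})$, and \eqref{eq:lapW} with $\delta=\rho_k$ gives
\[
\Lambda-\sum_{i<j}w\big(r_{ij}(x^{k+1})/\rho_k\big)\asymp R^2 .
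\]
For $e^\tau\le\Delta(x^{k+1})$, the derivative of $\tau\mapsto\sum_{i<j}w(e^{-\tau}r_{ij}(x^{k+1}))$ lies in $[-n^2,-1]$. This proves \eqref{eq:contract}.

\smallskip
\noindent\textbf{Iteration.}
For (i), take $B=\max(1,B_0)$. Use the first two cases if $\alpha\ne2$ and the third if $\alpha=2$. For fixed $K$, all the smallness conditions then hold when the radii are small. Lemma \ref{lem:slave} gives $R_1\asymp R_0$, and it gives $\|v(kT)\|\le1$ whenever the $k$th lap is regular. If \eqref{eq:contract} holds on the first $k$ laps, then $\rho_{k+1}\le\rho_1$, so $R_{k+1}\le CR_0$. By induction, for small $R_0$ every lap is regular and satisfies \eqref{eq:contract}.

For (ii), use the first two cases. Choose $B\ge\max(1,2B_0)$, independently of $K$, so that $R_1\le2B_0$ and $\rho_k\le\rho_1$ imply $R_k\le B$. For $\alpha<2$ this is possible because $W/2\le P\le2W$ on the laps in question, and $W/(K\|x\|^{2-\alpha})$ is bounded above and below in terms of $n$ and $\alpha$ alone. For $\alpha\ge2$ it is possible because $U\to\infty$. Then take $K_0$ so large that $B^{\alpha-1}/K_0$ and $B^\kappa/K_0$ meet the smallness conditions. The same induction applies.

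In both cases \eqref{eq:contract} gives $\rho_{k+1}^{-\alpha}-\rho_k^{-\alpha}\asymp1/K$. Summing, we obtain $R_k^{-\alpha}\asymp R_0^{-\alpha}+k/K$. Lemma \ref{lem:slave} extends this to all times and supplies the velocity bound in \eqref{eq:rate}.
\end{proof}

\section{Large flocks: Collapse from exact formation}\label{sec:large}
Theorem \ref{thm:closed} requires a tight flock or strong alignment. We now fix the gains and the size of the pattern, and let the number of agents grow. The route need not be periodic. We measure the flock by the mean distance
\[
\bar r=\Big(\frac1{n^2}\sum_{i,j}r_{ij}^{2-\alpha}\Big)^{1/(2-\alpha)}.
\]

\begin{theorem}\label{thm:large}
Let $K,M,\beta,\ell,\Gamma>0$, and let $\gamma$ be a route with $\sup|\gamma|\le\Gamma$. Assume either that $\gamma$ is a circle and $1<\alpha<2$, or that $3/2\le\alpha<2$. There are $E_*,C>0$ and $n_0$, depending only on $K,M,\alpha,\beta,\ell,\Gamma$, with the following property. If $n\ge n_0$ and
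\begin{equation}\label{eq:largehyp}
\sum_{i=1}^n|z_i-z_{i-1}|\le\frac\ell n,\qquad \Delta(x^0)\le\ell,\qquad \|v^0\|^2+MS(x^0)\le E_*,
\end{equation}
then the solution collapses, and
\[
\bar r(t)\le C\big(1+t/n^2\big)^{-1/\alpha}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{corollary}\label{cor:shape}
Fix the parameters and the route as in Theorem \ref{thm:large}. Let $\zeta:[0,1]\to\CC$ be a Lipschitz curve whose derivative has bounded variation, and put $z_i=\zeta(i/n)-\zeta((i+1)/n)$. For every sufficiently large $n$ for which the points $\zeta(i/n)$, $1\le i\le n$, are distinct, the flock that starts at the positions $\dot\gamma(0)\zeta(i/n)$ with a common velocity collapses.
\end{corollary}
\begin{proof}
The first two conditions in \eqref{eq:largehyp} hold with $\ell=2\sup|\zeta'|+\operatorname{Var}\zeta'$. The third holds for large $n$, since $v^0=0$ and $S(x^0)\le\ell^2/n$.
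\end{proof}

\begin{remark}
The corollary covers a V of fixed size on a circular route with $\alpha=1.1$, $\beta=0.5$, $K=10$ and $M=50$, which are the parameters of the bird-like example in \cite{CKPP}. We make no numerical claim about $n_0$.
\end{remark}

The proof needs a lower bound for $W$ that is uniform in $n$. It says that a chain with little elastic energy cannot reach far with only a few agents.

\begin{lemma}\label{lem:interp}
For $1<\alpha<2$ there is $C=C(K,\alpha)$ such that
\[
\Delta^{2-\alpha}\le CW,\qquad \Delta^{4-\alpha}\le CWS,\qquad \Delta^\alpha\le CWS^{\alpha-1}.
\]
\end{lemma}
\begin{proof}
Fix $i$, and let $n_i$ be the number of agents at distance at least $\Delta/4$ from $x_i$. Some agent $j$ has $r_{ij}\ge\Delta/2$. Follow the chain from $j$ towards $i$ until it first comes closer than $\Delta/4$ to $x_i$. This takes at most $n_i$ links and covers a distance of at least $\Delta/4$. By the Cauchy--Schwarz inequality, $\Delta^2/16\le n_iS$. Therefore
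\[
\sum_jr_{ij}^{2-\alpha}\ge(\Delta/4)^{2-\alpha}\max\big(1,\Delta^2/(16S)\big).
\]
Averaging over $i$ gives the first two bounds. The third is their product with the exponents $2-\alpha$ and $\alpha-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Constants in this proof depend only on $K,M,\alpha,\beta,\ell,\Gamma$. By \eqref{eq:largehyp}, $|z_i|\le\ell/n$ and $\|a\|\le\|a\|_1\le C/n$. Put
\[
\epsilon_n=n^{\alpha/2-1},\qquad E=\frac12\|v\|^2+M\sum_{i=1}^{n-1}V(y_i).
\]
Then $\epsilon_n\to0$ and $E(0)\le E_*/2$. Choose $s_0\in(0,1]$ with $\nabla^2V\ge\frac12$ for $|y|\le2s_0$. We require $E_*\le Ms_0^2/4$ and $\ell/n\le s_0$, and we work on the maximal interval $[0,t_*)$ on which $E<E_*$. There $|y_i|\le s_0$, and
\begin{equation}\label{eq:basic}
S\le\frac{4E_*}M\le1,\qquad \Delta^2\le nS\le n,\qquad \la x,N\ra\le-\frac M2S,\qquad \|v\|^2\le C\Delta^\alpha D .
\end{equation}

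\noindent\textbf{Energy input.}
Let $F_0$ be the force that corresponds to $z=0$. Then $\dot E=-D+\la v,F-F_0\ra$. Since
\[
|f(y_i-\dot\gamma z_i)-f(y_i)-f(-\dot\gamma z_i)|\le C|y_i||z_i|,
\]
we have $\|F-F_0\|\le\|a\|+C\sqrt S/n\le C/n$. By Young's inequality,
\begin{equation}\label{eq:Edot}
\dot E\le-\frac12D+C\frac{\Delta^\alpha}{n^2}.
\end{equation}

\noindent\textbf{Corrected virial.}
Let $b=Ga$ and $Q=P-\la v,\gamma b\ra+\nu q$. From \eqref{eq:main}, Lemma \ref{lem:virial} and $Lb=a$ we obtain the identity
\begin{equation}\label{eq:Qdot}
\dot Q=\la x,N\ra+\|v\|^2-\la N,\gamma b\ra-\la v,\dot\gamma b\ra-\la v,\gamma\dot b\ra+\nu\dot q .
\end{equation}

\noindent$\diamond$ \emph{Terms containing $b$.}
By Lemma \ref{lem:network} and \eqref{eq:basic}, $\|b\|\le C\Delta^\alpha/n\le C\epsilon_n\sqrt S$. Hence
\[
\|v\|^2+|\la N,\gamma b\ra|+|\la v,\dot\gamma b\ra|\le C\Delta^\alpha D+C\epsilon_nS .
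\]

\noindent$\diamond$ \emph{The term containing $\dot b$.}
In \eqref{eq:current} the factor $1/n$ in $g_{ij}$ is matched by $\|a\|_1\le C/n$, so $|b_{ij}|\le Cr_{ij}^\alpha$. Also $|b_{ij}|\le2\|b\|\le C$. Thus $|b_{ij}|/r_{ij}\le C\theta$, where $\theta=\min(1,\Delta^{\alpha-1})$. By \eqref{eq:Gdot} and the Cauchy--Schwarz inequality, $|\la p,\dot b\ra|\le C\theta\sqrt D\,\la p,Gp\ra^{1/2}$ for $p\in H$. Therefore
\[
\|\dot b\|\le C\theta\Delta^{\alpha/2}\sqrt D,\qquad |\la v,\gamma\dot b\ra|\le C\Delta^\alpha D .
\]

\noindent$\diamond$ \emph{The term $\nu\dot q$.}
It vanishes on a circle. Otherwise $\alpha\ge3/2$, and Lemma \ref{lem:interp} with $\Delta^2\le n$ gives
\[
|\dot q|\le\|a\|\|\dot b\|\le\frac Cn\Delta^{2\alpha-3}\Delta^{2-\alpha/2}\sqrt D\le Cn^{\alpha-5/2}\sqrt{SWD}\le C\epsilon_n(S+WD).
\]
We insert these bounds into \eqref{eq:Qdot} and use $\Delta^\alpha\le CE_*^{\alpha-1}W$ from Lemma \ref{lem:interp}. The result is
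\begin{equation}\label{eq:Qineq}
\dot Q\le-\Big(\frac M2-C\epsilon_n\Big)S+C\big(E_*^{\alpha-1}+\epsilon_n\big)WD .
\end{equation}

\noindent\textbf{Lyapunov functional.}
We have $\Delta^\alpha\le CW$. Hence $\|x\|^2=\frac1n\sum_{i<j}r_{ij}^2\le C\Delta^\alpha W\le CW^2$, $\|b\|\le CW/n$ and $q\le CW/n^2$. It follows that $|Q-W|\le C(\sqrt{E_*}+1/n)W$. So $W/2\le Q\le2W$ if $E_*$ is small and $n$ is large.

Moreover $W\le Cn\Delta^{2-\alpha}$, and so $W\Delta^\alpha/n^2\le C\Delta^2/n\le CS$. For $\mu>0$, \eqref{eq:Edot} and \eqref{eq:Qineq} now give
\[
\dot Q+\mu Q\dot E\le-\Big(\frac M2-C\epsilon_n-C\mu\Big)S-\Big(\frac\mu4-CE_*^{\alpha-1}-C\epsilon_n\Big)WD .
\]
We choose first $\mu$ small, then $E_*$ small, and then $n_0$ large. The functional $\mathcal L=Qe^{\mu E}\asymp W$ then satisfies
\begin{equation}\label{eq:lyap}
\dot{\mathcal L}\le-\frac M4S,\qquad \int_0^{t_*}S\,dt\le C\mathcal L(0)\le Cn .
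\end{equation}

\noindent\textbf{The energy stays small.}
Suppose $t_*<\infty$, so that $E(t_*)=E_*$. Let $t_1$ be the last time before $t_*$ at which $E=E_*/2$. On $[t_1,t_*]$ we have $E_*\le2E\le C(\Delta^\alpha D+S)$. Multiplying by $\Delta^\alpha/n^2$ and using $\Delta^2\le n$, we get
\[
\frac{\Delta^\alpha}{n^2}\le\frac C{E_*}\Big(\epsilon_n^2D+\frac{\epsilon_n}nS\Big).
\]
For large $n$, \eqref{eq:Edot} therefore gives $\dot E\le C\epsilon_nS/(nE_*)$ on $[t_1,t_*]$. By \eqref{eq:lyap}, $E_*/2\le C\epsilon_n/E_*$. This is false once $n_0$ is large enough, so $t_*=\infty$.

\smallskip
\noindent\textbf{Decay.}
We have $\mathcal L/n\asymp\bar r^{\,2-\alpha}$ and $S\ge\Delta^2/n\ge\bar r^2/n$. Hence \eqref{eq:lyap} implies
\[
\frac d{dt}(\mathcal L/n)^{-\alpha/(2-\alpha)}\ge\frac c{n^2}.
\]
Since $\mathcal L(0)\le Cn$, the bound for $\bar r$ follows. In particular $\Delta\to0$. Finally, $\frac d{dt}\|v\|\le-K\Delta^{-\alpha}\|v\|+C$ almost everywhere, so $v\to0$.
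\end{proof}

\section{Critical exponents: Two agents}\label{sec:sharp}
We call the collapsed state \emph{unstable} if there is $r_0>0$ such that, for every $\epsilon>0$, some solution with $v^0=0$ and $\Delta(x^0)<\epsilon$ reaches the diameter $r_0$. This excludes the estimate \eqref{eq:rate} in Theorem \ref{thm:closed}(i).

Let $\ind_\gamma$ be the winding number of a closed route. We call the route a \emph{figure eight} if
\[
\int_\CC\ind_\gamma(\zeta)\,dA(\zeta)=0,\qquad \mathbf c:=\int_\CC\zeta\,\ind_\gamma(\zeta)\,dA(\zeta)\ne0 .
\]
These conditions are invariant under translations. The lemniscate of Bernoulli, parametrized by arc length, is an example.

\begin{theorem}\label{thm:sharp}
Let $n=2$, $z_1\ne0$ and $\beta>0$. The collapsed state is unstable in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\alpha=1$ and $\sup|\ddot\gamma|<A:=2M|f(z_1)|/K$, for instance on any circle of radius greater than $1/A$;
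\item[\rm(b)] $\gamma$ is a figure eight, and either $1<\alpha<3/2$, or $\alpha=3/2$ and $K$ is sufficiently small.
\end{itemize}
\end{theorem}
\begin{proof}
We use horizontal solutions. After rotating $y=x_1-x_2$ and $z_1$ by the same angle, we may assume $z_1>0$. Then
\[
\ddot y=-K|y|^{-\alpha}\dot y+\Phi,\qquad \Phi=-2Mf(y-\dot\gamma z_1)=KA\dot\gamma+O(|y|).
\]
In each case we fix a small $r_0$, suppose that $|y|<r_0$ for all time, and reach a contradiction.

\smallskip
\noindent\textbf{Case (a).}
Take $y(0)=\epsilon\dot\gamma(0)$ and $\dot y(0)=0$. Let $|\Phi|\le C_0$ for $|y|\le1$. Where $\omega=|\dot y|/|y|$ is positive, it satisfies $\dot\omega\le(C_0-K\omega)/|y|+\omega^2$. For small $r_0$ the right side is negative at $\omega=2C_0/K$. Hence $|\dot y|\le C|y|$ for all time, and
\[
\frac d{dt}\Big(y+\frac{|y|}K\dot y\Big)=A|y|\dot\gamma+O(|y|^2).
\]
For small $r_0$, the function $Z=\la y+|y|\dot y/K,\dot\gamma\ra$ therefore satisfies $Z\le2|y|$ and
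\[
\dot Z\ge(A-\sup|\ddot\gamma|)|y|-C|y|^2\ge c|y|\ge cZ/2 .
\]
Since $Z(0)=\epsilon>0$, it is unbounded, a contradiction.

\smallskip
\noindent\textbf{Case (b).}
Translate the route so that $\gamma(0)=0$. Take $y(0)=\ii\epsilon\mathbf c$ and $\dot y(0)=0$. For small $r_0$ all laps are regular, by Lemma \ref{lem:slave} with $B=1$. On the $k$th lap put $R=R_k$, $m=R^\alpha/K$, $\sigma=m/R$ and $y^k=y(kT)$. By \eqref{eq:slave}, with constants independent of $K$,
\begin{equation}\label{eq:first}
\dot y=h(y)\dot\gamma+O(mR),\qquad h(y)=A|y|^\alpha,\qquad|\nabla^jh|\le Cm/R^j\quad(j\le3).
\end{equation}
From here on, $h$ and its derivatives are evaluated at $y^k$ unless an argument is shown. Integrating \eqref{eq:first} and substituting the result back once, we obtain
\[
y(t)-y^k=h\gamma(t)+h\int_{kT}^t\la\nabla h,\gamma\ra\dot\gamma\,ds+O(m\sigma^2+mR).
\]
By Taylor's formula, $h(y(t))=p(\gamma(t))+O(m\sigma^3+mR)$, where
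\[
p(\zeta)=h+h\la\nabla h,\zeta\ra+\frac h2\la\zeta,\Theta\zeta\ra,\qquad \Theta=\nabla h\otimes\nabla h+h\nabla^2h .
\]
The matrix $\Theta$ is the Hessian of $\frac12A^2|y|^{2\alpha}$, so $\Theta\ge\alpha A^2|y^k|^{2\alpha-2}\ge c\sigma^2$. Green's formula gives
\[
\int_0^Tp(\gamma)\dot\gamma\,dt=\ii\int_\CC\nabla p(\zeta)\,\ind_\gamma(\zeta)\,dA(\zeta)=\ii\,h\,\Theta\mathbf c .
\]
Integrating \eqref{eq:first} over the lap, we conclude that
\[
\la y^{k+1}-y^k,\ii\mathbf c\ra\ge m\sigma^2\big(c-C\sigma-CR/\sigma^2\big),\qquad R/\sigma^2=K^2R^{3-2\alpha}.
\]
Under the assumptions of (b), the bracket is at least $c/2$ when $r_0$ is small. The increment is then at least $c_K|y^k|^{3\alpha-2}$, with $c_K>0$. Lemma \ref{lem:slave} gives $\la y^1,\ii\mathbf c\ra>0$. So the sequence $\la y^k,\ii\mathbf c\ra$ is positive and increasing, which bounds $|y^k|$, and hence the increments, from below. The sequence is therefore unbounded, a contradiction.
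\end{proof}

\section*{Conclusions and future work}
On a closed route, the force that should open a collapsed flock has mean zero. The singular weight makes a tight flock almost insensitive to this force, while the mean of the remaining feedback contracts it. Under (H1) or (H2), total collapse is therefore an attractor, and the absence of collisions in finite time gives no lasting safety distance.

Several questions remain open. We have not proved Theorem \ref{thm:large} for $\alpha\ge2$, and we do not know how the critical size of the flock grows with the size of the route. The threshold $3/2$ is sharp for the class of all closed routes, but we have not determined the critical exponent of each individual route. It would also be useful to find a decentralized modification of the controller that keeps a positive minimal distance on patrol.

\begin{thebibliography}{99}
\bibitem{CCKT} J.~A. Carrillo, Y.-P. Choi, D. Koo and O. Tse, \emph{Exponential and algebraic decay in Euler-alignment system with nonlocal interaction forces}, arXiv:2510.14123.
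\bibitem{CCMP} J.~A. Carrillo, Y.-P. Choi, P.~B. Mucha and J. Peszek, \emph{Sharp conditions to avoid collisions in singular Cucker--Smale interactions}, Nonlinear Anal. Real World Appl., 37 (2017), pp.~317--328.
\bibitem{CKPP} Y.-P. Choi, D. Kalise, J. Peszek and A.~A. Peters, \emph{A collisionless singular Cucker--Smale model with decentralized formation control}, SIAM J. Appl. Dyn. Syst., 18 (2019), pp.~1954--1981; arXiv:1807.05177.
\bibitem{CKP} Y.-P. Choi, D. Kalise and A.~A. Peters, \emph{Collisionless and decentralized formation control for strings}, Netw. Heterog. Media, 20 (2025), pp.~844--867.
\bibitem{COT} Y.-P. Choi, D. Oh and O. Tse, \emph{Controlled pattern formation of stochastic Cucker--Smale systems with network structures}, arXiv:2105.07353.
\bibitem{CS} F. Cucker and S. Smale, \emph{Emergent behavior in flocks}, IEEE Trans. Automat. Control, 52 (2007), pp.~852--862.
\bibitem{DS} P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks}, Mathematical Association of America, 1984.
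\bibitem{JKLS} J. Jung, H. Kang, W. Lim and E. Shin, \emph{Global existence and emergent dynamics of singular Cucker--Smale model on general digraphs}, arXiv:2611.22255.
\bibitem{GVF} \emph{Path following for formations: Guiding vector fields in relative coordinates}, preprint, arXiv:2612.40231.
\bibitem{SVM} J.~A. Sanders, F. Verhulst and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed., Springer, 2007.
\bibitem{ST} R. Shu and E. Tadmor, \emph{Flocking hydrodynamics with external potentials}, Arch. Ration. Mech. Anal., 238 (2020), pp.~347--381.
\bibitem{SL} H.~J. Sussmann and W. Liu, \emph{Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories}, in Proc. 30th IEEE Conference on Decision and Control, 1991, pp.~437--442.
\end{thebibliography}

\end{document}
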